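# Exact Algorithms and Hardness Results for the Max k-Uncut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max k-Uncut problem asks for a partition of an $n$-vertex graph into $k$ parts that maximizes the weight of the edges inside the parts. Zhang, Wu, Xu and Zhang showed that it has the same approximability as Densest k-Subgraph, up to a factor of 2. We ask whether the two problems are equally hard to solve *exactly*, and show that they are, for nonnegative integer weights and $k$ part of the input. For every $\epsilon>0$, Max k-Uncut reduces deterministically to $O(2^{\epsilon n})$ instances of weighted Densest k-Subgraph on at most $n+1$ vertices. Consequently, the weighted versions of Max k-Uncut, Min k-Cut, Densest k-Subgraph and Max Cut have the same optimal base of exponential running time. For polynomially bounded weights, we solve Max k-Uncut and Min k-Cut in time $O(1.73^n)$ for all $k$. The best earlier bound known to us is $O((2-\epsilon_0)^n)$, with the guarantee $\epsilon_0>10^{-50}$.

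## 1 Introduction

In this paper, we compare the exact complexity of two problems whose approximability was linked by Zhang et al. [17]. The first is the complement of Min k-Cut and has the same optimal solutions.

**Definition 1. The Max k-Uncut Problem**

(Instance). *An undirected graph $G=(V,E)$ with nonnegative integer edge weights $w_e$, and an integer $1\le k\le |V|$.*

(Goal). *Partition $V$ into $k$ nonempty parts so as to maximize the weight of the happy edges, that is, the edges with both ends in one part.*

**Definition 2. The Densest k-Subgraph Problem**

(Instance). *The same as in Definition 1.*

(Goal). *Find $k$ vertices that induce edges of maximum total weight.*

The link in [17] rests on one lemma: every $k$-partition can be turned into one large part and $k-1$ singletons while keeping half of its happy weight. The loss in this lemma is real. In a perfect matching with $n-k\le n/2$, the optimum keeps $n-k$ edges, whereas a single large part keeps only $\lfloor (n-k+1)/2\rfloor$.

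An exact algorithm must therefore deal with many parts at once. It searches among partitions, while an algorithm for Densest k-Subgraph searches only among subsets, and the known running times are far apart. This leads to our question: *does the equivalence of the two problems survive when no loss at all is allowed?*

**Notations and Terms.** Let $n=|V|$, let $W$ be the total edge weight, and let OPT be the optimum of Max k-Uncut. Merging parts loses no weight, so OPT is also the optimum over partitions with at least $k$ parts.

For $T\subseteq V$, let $w(T)$ be the weight inside $T$, let $\partial(T)$ be the weight between $T$ and $V\setminus T$, and let $d_w(T)=2w(T)+\partial(T)$ be the sum of the weighted degrees in $T$. A partition $\mathcal P$ has happy weight $w(\mathcal P)$ and *rank* $n-|\mathcal P|$. A part is *nontrivial* if it has at least two vertices. We write $x^+=\max\{x,0\}$, and $h$ is the binary entropy function.

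A procedure *guesses $b$ bits* if it runs in polynomial time and succeeds for some advice string of length $b$. Our algorithm tries all such strings. For $p\le 1/2$, guessing a set of at most $pn$ vertices costs at most $h(p)n+1$ bits. Constants used by algorithms are rational.

### 1.1 Related Work

Min k-Cut is NP-hard when $k$ is part of the input, and polynomial for fixed $k$ [4]. For fixed $k$, Gupta et al. [5] obtained time about $n^k$. Li and Vaughn [8] and Vaughn [15] recently improved the exponent for simple and for weighted graphs, respectively. These bounds do not help when $k$ is linear in $n$.

For general $k$, dynamic programming takes time $3^nn^{O(1)}$. Fast subset convolution [2] takes time $2^nn^{O(1)}$ for polynomially bounded weights. The closest work to ours is that of Lokshtanov, Saurabh and Surianarayanan [9], who broke the $2^n$ barrier with running time $O((2-\epsilon_0)^n)$ for a constant $\epsilon_0>10^{-50}$. We know of no later improvement.

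Much more is known for subset problems. Let $\omega$ be the matrix multiplication exponent. Williams's algorithm for weighted 2-constraint satisfaction [16] maximizes a quadratic polynomial over $\{0,1\}^n$, with integer coefficients of absolute value at most $Q$, in time $2^{(\omega/3+\epsilon)n}Q^{O(1)}$ for every $\epsilon>0$. This covers Max Cut and, after adding a penalty for the cardinality constraint, Densest k-Subgraph.

### 1.2 Our Results

We reduce Max k-Uncut to weighted Densest k-Subgraph with overhead $2^{\epsilon n}$, for every fixed $\epsilon>0$ (Theorem 1). Together with [16], this solves Max k-Uncut and Min k-Cut in time $2^{(\omega/3+\epsilon)n}(W+1)^{O(1)}$. For polynomially bounded weights, the bound $\omega<2.372$ [1] gives $O(1.73^n)$. The bound $\omega\le 9/4$ of the recent preprint [11] would give $O(1.682^n)$. The hidden constants are very large.

A simple converse shows that weighted Max k-Uncut, Min k-Cut, Densest k-Subgraph and Max Cut all have the same exponent (Corollary 2).

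The reduction has two stages. The first contracts the graph until an optimal partition has few nontrivial parts. If one part dominates, we guess the others and are left with Densest k-Subgraph. Otherwise the nontrivial parts form two large groups $A$ and $B$, and the second stage finds a set separating $A$ from $B$. This splits the instance in two.

The second stage is the main technical contribution. Using Densest k-Subgraph computations, we construct independent random sets that imitate $A$ and $B$. They may overlap heavily. Nevertheless, Witt's identity for Lyndon words combines copies of them into a single set that is almost as good as the optimum. Since this set cannot be improved substantially, it turns out that very little advice is needed to decide the side of every vertex in the overlap.

## 2 Exact Algorithms

When we contract a vertex set, we add up parallel edges and discard loops. If the set lies inside a part of an optimal partition $\mathcal P$, then $\mathcal P$ remains optimal, and every optimal partition of the contracted graph lifts to an optimal partition of $G$.

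### 2.1 A Greedy Contraction

Our first step is a bounded-size version of the contraction of dense sets that underlies strength-based algorithms for Min k-Cut [13].

We begin by breaking ties. Number the $N=\binom n2$ vertex pairs from $0$ to $N-1$, and give the $i$-th pair $e$ the weight $2^Nw_e+2^i$. Distinct partitions now have distinct weights. The best partition $\mathcal P$ with at least $k$ parts is unique, has exactly $k$ parts, and is optimal for the original weights. The new weights are used only in this subsection.

Fix an integer $s\ge2$. Algorithm $\mathcal G$ maintains a refinement of $\mathcal P$, whose parts we call *atoms*. A *candidate* is a collection $T$ of at least two unfrozen atoms with at most $s$ vertices in total. Its *density* is $g(T)/(|T|-1)$, where $g(T)$ is the weight between distinct atoms of $T$.

**Algorithm 2.1.** (Algorithm $\mathcal G$)

1. Start with unfrozen singleton atoms.
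2. While a candidate exists and fewer than $s$ mistakes have occurred, take a densest candidate $T$. If it lies inside a part of $\mathcal P$, merge its atoms. Otherwise freeze its atoms and count a mistake.
3. Contract every atom.

The algorithm does not need to know $\mathcal P$. It guesses the steps at which mistakes occur, using $O(s\log n)$ bits.

**Lemma 1.** *After Algorithm $\mathcal G$, the partition $\mathcal P$ has at most $n/s+2s^2$ nontrivial parts.*

*Proof.* The maximum density never increases. Indeed, suppose that a densest candidate $T$, of density $d$, is merged. A new candidate $T'$ containing the merged atom comes from an old candidate with $|T'|+|T|-1$ atoms. Hence $g(T')+g(T)\le d(|T'|+|T|-2)$, and so $g(T')\le d(|T'|-1)$.

At most $n/s$ parts have more than $s$ vertices, and at most $s^2$ parts contain a frozen atom. Suppose that $s$ other parts each consist of several atoms, the $j$-th of $b_j+1$ atoms. These parts are candidates, so the algorithm made $s$ mistakes $T_1,\dots,T_s$. Let $d_1\ge\dots\ge d_s$ be their densities. Splitting the $j$-th part into its atoms loses at most $d_sb_j$.

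Let $T_i$ meet $a_i+1$ parts of $\mathcal P$. Each resulting piece of $T_i$ is a single atom or has density at most $d_i$. Hence the weight between the pieces is at least $d_ia_i\ge d_sa_i$. The sets $T_i$ are vertex-disjoint and avoid the $s$ chosen parts.

Two lists of $s$ integers from $\{1,\dots,s\}$ have nonempty sublists with equal sums. To see this, match each of the $s+1$ prefix sums of a list of smaller total with the first prefix sum of the other list that is at least as large. The differences lie in $\{0,\dots,s-1\}$, so two of them coincide.

Choose nonempty $I,J$ with $\sum_{i\in I}a_i=\sum_{j\in J}b_j$. Split the parts indexed by $J$, and for each $i\in I$ merge the parts meeting $T_i$. We obtain a different partition with at least $k$ parts and no smaller weight. This contradicts uniqueness. □

### 2.2 Making the Cut Heavy

If the cut edges carry only a small fraction of the weight, a random edge is almost certainly safe to contract, as in the algorithm of Karger and Stein [7]. We need a deterministic form of this idea.

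**Lemma 2.** *Suppose that each of at most $n$ objects has a given probability distribution on at most $n^2$ options. Some options are bad, and their probabilities sum to at most $b$ over all objects. By guessing $O(\log n)$ bits, we can select one option per object so that at most $b$ selections are bad.*

*Proof.* Represent each distribution by a partition of $[0,1)$ into intervals, and make all selections with one uniformly random point. The expected number of bad selections is at most $b$, and there are $O(n^3)$ outcomes. □

**Lemma 3.** *For every $\delta>0$ there is $\kappa>0$ such that the following holds for every partition $\mathcal P$. By guessing $\delta n+O(\log^2 n)$ bits, we can contract happy edges of $\mathcal P$ so that its cut edges carry at least a $\kappa$ fraction of the remaining weight.*

*Proof.* Take $0<p\le\min\{1,\delta/32\}$, and then $K\ge4/p$ with $(4/p)h(2/K)\le\delta/2$. The cut weight $W_{cut}$ is unaffected by our contractions. Call a vertex *heavy* if its degree exceeds $KW_{cut}/n$, where $n$ is the initial number of vertices. The set of heavy vertices is determined by its size, which we guess.

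While there are at least $pn$ heavy vertices, each of them selects an incident edge by Lemma 2, with probabilities proportional to weight. At most $2n/K\le pn/2$ of them select a cut edge. We guess these vertices and contract the other selections. This removes at least $pn/4$ vertices. So there are at most $4/p$ rounds, and they cost $\delta n/2+O(\log n)$ bits in total.

Now let $Y$ be the set of heavy vertices. Then $|Y|<pn$, and the edges not inside $Y$ weigh at most $KW_{cut}$. Call $v\in Y$ *leaky* if cut edges account for at least half of its degree in $G[Y]$; this includes degree zero. Until $Y$ is empty, guess the leaky vertices and proceed as follows.

- If at least half of $Y$ is leaky, remove the leaky vertices from $Y$, keeping them in the graph. The edges that thereby leave $G[Y]$ weigh at most four times the cut edges among them.
- Otherwise, each non-leaky vertex selects an incident edge of $G[Y]$ by Lemma 2. At least $|Y|/4$ vertices select a happy edge. Guess these vertices and contract their selections.

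Each round shrinks $Y$ by at least one eighth and costs $2|Y|+O(\log n)$ bits. The total is at most $16pn+O(\log^2n)$ bits. Every edge leaves $G[Y]$ at most once, so the final weight is at most $(K+4)W_{cut}$. □

### 2.3 Reduction to Densest k-Subgraph

The following technical lemma is proved in Sect. 3.

**Lemma 4.** *For all $\gamma,\kappa,\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. Let $W>0$, and let $\mathcal P$ be an optimal $k$-partition with at most $\eta n$ nontrivial parts and cut weight at least $\kappa W$. Divide the nontrivial parts into two groups with unions $A$ and $B$, and suppose that $|A\cup B|\ge\gamma n$.*

*Then, by guessing $\delta n$ bits, we can find a set $X$ with $A\subseteq X\subseteq V\setminus B$. The procedure calls Densest k-Subgraph on graphs with $n+1$ vertices and weights $n^{O(1)}$.*

Given $0<\epsilon<1$, choose $0<\gamma\le1/4$ with $h(\gamma)+\epsilon\gamma\le\epsilon/2$, and put $\delta=\epsilon\gamma/8$. Take $\kappa$ from Lemma 3 and $\eta<1$ from Lemma 4, and let $s=\lceil4/\eta\rceil$.

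**Algorithm 2.2.** (Algorithm $\mathcal E$ for Max k-Uncut)

Input: An instance $(G,w,k)$.
Output: An optimal $k$-partition.

1. If $n$ is below a suitable constant, use exhaustive search.
2. For every guess in Lemmas 1 and 3, applied in this order, let $G'$ be the contracted graph and $n'$ its number of vertices. If $n'\le n/2$, solve $G'$ recursively. Otherwise perform steps 3 and 4.
3. For every set $Y$ of at most $\gamma n'$ vertices and every $j$, recursively partition $G'[Y]$ into $j$ parts. Partition $G'-Y$ into $k-j-1$ singletons and one further part, using Densest k-Subgraph.
4. For every set $X$ produced by a guess in Lemma 4 with $\gamma n'/2\le|X|\le(1-\gamma/2)n'$, and every $j$, recursively partition $G'[X]$ into $j$ parts and $G'-X$ into $k-j$ parts.
5. Lift all the resulting partitions to $G$ and return the best one.

Infeasible choices are skipped, and $Y=\emptyset$ goes with $j=0$.

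**Theorem 1.** *For every fixed $\epsilon>0$, Max k-Uncut can be solved deterministically with $O(2^{\epsilon n})$ polynomial-time steps and calls to Densest k-Subgraph, using polynomial space outside the calls. Each call has at most $n+1$ vertices and integer weights at most $W+n^{O(1)}$.*

*Proof.* Every partition considered by Algorithm $\mathcal E$ is feasible, so it suffices to follow the correct guesses. If $n'\le n/2$, correctness follows by induction. If $G'$ has weight zero, step 3 with $Y=\emptyset$ is optimal. Otherwise $\mathcal P$ has at most $n/s+2s^2\le\eta n'$ nontrivial parts in $G'$.

Let $Y$ be the union of all nontrivial parts except a largest one. If $|Y|\le\gamma n'$, step 3 finds an optimal solution. If not, assign the nontrivial parts one at a time to the currently smaller of two groups $A,B$. The final sizes differ by at most the size of the largest part, so $|A|,|B|\ge\gamma n'/2$. The set $X$ of Lemma 4 is a union of parts of $\mathcal P$, because all vertices outside $A\cup B$ are singletons. Hence step 4 finds an optimal solution.

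Let $T(n)$ bound the number of steps and calls on graphs with at most $n$ vertices. The three lemmas together guess at most $3\delta n$ bits for large $n$. Therefore
$$T(n)\le 2^{3\delta n}n^{O(1)}\left(T((1-\gamma/2)n)+2^{h(\gamma)n}T(\gamma n)\right).$$
Both $3\delta+\epsilon(1-\gamma/2)$ and $3\delta+h(\gamma)+\epsilon\gamma$ are less than $\epsilon$. By induction, $T(n)=O(2^{\epsilon n})$. The guesses can be enumerated one at a time, in polynomial space. □

Answering the calls by [16] or by exhaustive search gives the following.

**Corollary 1.** *For every fixed $\epsilon>0$, Max k-Uncut and Min k-Cut can be solved deterministically*

(i) *in time $2^{(\omega/3+\epsilon)n}(W+1)^{O(1)}$, and*

(ii) *in polynomial space and time $2^{(1+\epsilon)n}$ times a polynomial in the input length, for weights written in binary.*

## 3 Separating Two Groups of Parts

In this section, we prove Lemma 4. Scale the weights so that $W=1$. Put $S=A\cup B$ and $r=n-k$. Then $|S|-\eta n\le r\le|S|$.

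Choose $0<\alpha\le1/20$ with $h(10\alpha)\le\delta/4$, and then $0<\chi\le\alpha/2$ with $(4/\alpha)h(\chi)\le\delta/4$. Put
$$\beta=\chi\kappa\alpha^2/4,\qquad \zeta=\chi\alpha\beta/16\le\alpha^2/4 .$$
The constant $\eta\le\min\{\zeta,\gamma/2\}$ is chosen last, and $n\ge1/\eta$. Throughout, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over all instances, while the other constants stay fixed.

**Lemma 5.** *Let $\mathcal R$ be a partition of rank $r'$.*

(i) $w(\mathcal R)\le \mathrm{OPT}+(4/\gamma)(r'-r)^+/n$.

(ii) *If $r'=r-j$ with $j\ge1$, then* $w(\mathcal R)\le \mathrm{OPT}-\kappa(j/n)^2$.

*Proof.* (i) While the rank exceeds $r$, more than $r\ge\gamma n/2$ vertices lie in nontrivial parts. One of them can be made a singleton at a loss of at most $2/r$, and this lowers the rank by one.

(ii) The cut weight of $\mathcal R$ is at least $1-\mathrm{OPT}\ge\kappa$. Merging $j+1$ uniformly random parts gives a $k$-partition. Each cut edge becomes happy with probability at least $(j/n)^2$. □

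### 3.1 Guides

Regard each edge as two opposite *arcs*, each with the weight of the edge. An arc $(u,v)$ *leaves* a set containing $u$ but not $v$. It is *faithful* if it leaves neither $A$ nor $B$.

**Definition 3.** *A guide consists of vertex sets $Z$ and $X_0$, a set $D$ of arcs, and a number $c>0$ with the following properties.*

(G1) *At most $8\alpha n$ vertices outside $Z$ lie in $(A\setminus X_0)\cup(B\cap X_0)$.*

(G2) *The unfaithful arcs of $D$ weigh at most $\chi c$.*

(G3) *For every family of at least $\alpha n$ disjoint nonempty subsets of $Z\cap S$, each inducing a strongly connected subgraph of $(V,D)$, the arcs of $D$ leaving these sets weigh at least $c$ in total.*

Thus $X_0$ predicts the side of a vertex outside $Z$, and $D$ lets us propagate sides within $Z$.

**Lemma 6.** *Given a guide, we can find $X$ with $A\subseteq X\subseteq V\setminus B$ by guessing $\delta n/2+O(\log n)$ bits.*

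*Proof.* We grow a digraph $H$ on $V$, initially empty, from faithful arcs of $D$. A *sink* is a strong component of $H$ that no arc of $H$ leaves. It is *rich* if it lies in $Z$ and the arcs of $D$ leaving it weigh at least $c/n$.

While there are at least $\alpha n$ rich sinks, each selects a leaving arc of $D$ by Lemma 2, with probabilities proportional to weight. By (G2), at most $\chi n\le\alpha n/2$ selections are unfaithful. We guess these and add the others to $H$, one at a time.

Each added arc leaves a current sink. It either merges strong components or destroys that sink, and the number of sinks never grows. The number of strong components plus the number of sinks is initially $2n$. So there are at most $4/\alpha$ rounds, which cost $\delta n/4+O(\log n)$ bits.

At the end, every sink meeting $S$ lies in $S$, since all arcs of $H$ are faithful. Fewer than $\alpha n$ sinks are rich. The arcs of $D$ leaving the other sinks inside $Z\cap S$ weigh less than $c$, so by (G3) there are fewer than $\alpha n$ of those as well.

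Let $R$ consist of $V\setminus Z$ and one vertex from each sink inside $Z$. Every vertex $v$ reaches some vertex $v^*\in R$ in $H$. If $v\in A$ then $v^*\in A$, and likewise for $B$. By (G1), the set
$$Y=R\cap\big((A\setminus X_0)\cup(B\cap X_0)\big)$$
has at most $10\alpha n$ vertices. Guess $Y$ and return $X=\{v: v^*\in X_0\triangle Y\}$. □

It remains to find a guide. Suppose first that $\partial(A)+\partial(B)\le\beta$. Take $Z=V$, $X_0=\emptyset$ and $c=\kappa\alpha^2/4$, and let $D$ consist of all arcs. Then (G1) and (G2) are immediate. Given a family as in (G3), refine $\mathcal P$ by separating each member from its complement. The result has at least $n-|S|+\alpha n\ge k+\alpha n/2$ parts. By Lemma 5(ii), the weight lost is at least $c$, which proves (G3).

We spend one bit on recognizing this case. From now on we assume
$$\partial(A)+\partial(B)>\beta. \tag{1}$$

### 3.2 Imitating the Two Groups

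**Lemma 7.** *A quadratic polynomial on $\{0,1\}^n$ with integer coefficients of absolute value at most $Q\ge1$ can be maximized by $n$ calls to Densest k-Subgraph, with $n+1$ vertices and weights $O(Qn^2)$.*

*Proof.* Give the pair $uv$ the coefficient of $x_ux_v$ plus $Q$ as its weight. Join a new vertex to each $v$, with weight the coefficient of $x_v$ plus $3Qn^2$. For $1\le j\le n$, a densest $(j+1)$-subgraph contains the new vertex. Its other vertices maximize the polynomial subject to $\sum_v x_v=j$. □

Put $\nu_v=1/n+d_w(v)$. For ordered pairs put $\pi_{uv}=\nu_u\nu_v+w_{uv}$, where $w_{uv}=0$ for non-edges. Then $\sum_v\nu_v=3$ and $\sum_{u,v}\pi_{uv}=11$. A *test* is a function of a set $T$, with indicator vector $x$, of the form
$$f(T)=\sum_{u,v}f_{uv}(x_u,x_v),\qquad |f_{uv}|\le\pi_{uv}.$$
In particular, every linear function $\sum_v g_vx_v$ with $|g_v|\le\nu_v$ is a test.

Let $A'$ and $B'$ be random subsets of $V$. For vertices $v$ and edges $e$, put $a_v=\Pr[v\in A']$ and $a_e=\Pr[e\subseteq A']$. Define $b_v,b_e$ in the same way from $B'$, and put $\sigma_v=a_v+b_v$ and $\sigma_e=a_e+b_e$. For an arc $(u,v)$ of the edge $e$, let
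$$q(u,v)=\sigma_u-\sigma_e=\Pr[(u,v)\text{ leaves }A']+\Pr[(u,v)\text{ leaves }B'].$$
Our guide will be
$$
\begin{aligned}
Z&=\{v: a_v,b_v\in[\alpha,1-\alpha]\}, & X_0&=\{v: a_v>1-\alpha\text{ or }b_v<\alpha\},\\
D&=\{(u,v): q(u,v)\le\zeta\}, & c&=\alpha\beta/4.
\end{aligned}\tag{2}
$$

The pair $A',B'$ determines the following list of tests.

- (T1) $|T\cap Y|/n$, where $Y$ is $V$ or one of the four sets defined by $a_v<\alpha$, by $a_v>1-\alpha$, by $b_v<\alpha$ and by $b_v>1-\alpha$.
- (T2) $d_w(T)$, $w(T)$, and the weight of the arcs of $D$ leaving $T$.
- (T3) $\sum_{v\in T,\ \sigma_v>1}\nu_v$ and $\sum_{e\subseteq T,\ \sigma_e>1}w_e$.
- (T4) $\sum_v\nu_v(\mathbf 1_{T_0}(v)-a_v)x_v$ for each $T_0$ in the support of $A'$, and $\sum_{u,v}\nu_u\nu_v\Gamma^A_{uv}(x_u-a_u)(x_v-a_v)$. Here $\Gamma^A_{uv}$ is the covariance of the events $u\in A'$ and $v\in A'$. The analogous tests for $B'$ are also included.

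The next proof uses the boosting argument of Trevisan, Tulsiani and Vadhan [14], with tests that depend on the current model as in multicalibration [6]. Its inner loop is the Frank–Wolfe method [3].

**Lemma 8.** *By guessing $O_\eta(1)$ bits and making calls as in Lemma 4, we can find explicit distributions of $A'$ and $B'$ such that every test $f$ on their list satisfies*
$$|\mathrm E f(A')-f(A)|\le\eta\qquad\text{and}\qquad|\mathrm E f(B')-f(B)|\le\eta .$$

*Proof.* Let $\phi(T)$ be the vector indexed by $(u,v,i,j)\in V^2\times\{0,1\}^2$ whose entry indicates whether $(x_u,x_v)=(i,j)$. Use the inner product with coordinate weights $\pi_{uv}$. The convex hull of these vectors has squared diameter at most 22. Every test equals $\langle g,\phi(T)\rangle$ for some $g$ with $\|g\|^2\le44$.

Start with $A'=B'=\emptyset$. If a test on the current list fails, guess the test, the side and the sign of the error. Say it fails for $A$, and put $m=\mathrm E\phi(A')$. We obtain $g$ with $\langle g,\phi(A)-m\rangle>\eta$. Then $y=m+(\eta/44)g$ satisfies
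$$\|\phi(A)-y\|^2\le\|\phi(A)-m\|^2-\eta^2/44 .$$

We next return to the convex hull. Put $\tau=\eta^2/176$ and $m'=m$. Find $T$ that maximizes $\langle y-m',\phi(T)\rangle$ up to an additive error $\tau/2$. This is a quadratic polynomial with coefficients $O(1)$, so it suffices to round them to multiples of $\tau/(4n^2)$ and apply Lemma 7.

If $\langle y-m',\phi(T)-m'\rangle>\tau/2$, replace $m'$ by $m'+(\tau/44)(\phi(T)-m')$ and repeat. Each such step lowers $\|y-m'\|^2$ by at least $\tau^2/88$. So after $O_\eta(1)$ steps we stop, and then $\langle y-m',\phi(A)-m'\rangle\le\tau$. Hence
$$\|\phi(A)-m'\|^2\le\|\phi(A)-y\|^2+2\tau\le\|\phi(A)-m\|^2-\eta^2/88 .$$

The vector $m'$ is an explicit convex combination, which we take as the new distribution of $A'$. The last inequality allows only $O(\eta^{-2})$ updates on each side. Thus the supports, the lists and the advice all have size $O_\eta(1)$. □

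Fix these distributions. By (T1), at most $(\alpha+\eta)n$ vertices of $A$ have $a_v<\alpha$, and at most $(\alpha+\eta)n$ vertices outside $A$ have $a_v>1-\alpha$. The same holds for $B$. Every vertex counted in (G1) is of one of these four kinds, so (2) satisfies (G1). By (T2), the unfaithful arcs of $D$ weigh at most $2\zeta+2\eta\le\chi c$, which is (G2).

Since $A$ and $B$ are disjoint, (T3) gives
$$\sum_v\nu_v(\sigma_v-1)^+\le2\eta,\qquad\sum_ew_e(\sigma_e-1)^+\le2\eta. \tag{3}$$

The linear tests in (T4) give $|\sum_v\nu_v(\mathbf 1_{T_0}(v)-a_v)(\mathbf 1_A(v)-a_v)|\le\eta$. Squaring and averaging over $T_0$ distributed as $A'$ shows that the quadratic test has value at most $\eta^2$ at $A$. Its expectation at $A'$ is $\sum_{u,v}\nu_u\nu_v(\Gamma^A_{uv})^2$, which is therefore at most $2\eta$. The same holds for $B'$, and Cauchy–Schwarz gives
$$\sum_{u,v}\nu_u\nu_v\big(|\Gamma^A_{uv}|+|\Gamma^B_{uv}|\big)\le6\sqrt{2\eta}. \tag{4}$$
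As in [12], small average covariance will let us control cardinalities.

Only (G3) remains. The rest of this section is analysis and involves no computation.

### 3.3 Adding Two Random Sets

The union of independent copies of $A'$ and $B'$ contains $v$ with probability $a_v+b_v-a_vb_v$. We want probability $a_v+b_v$, and similarly for edges.

A *Lyndon word* over $\{\mathtt a,\mathtt b\}$ is a nonempty word that is strictly smaller, lexicographically, than all its nontrivial rotations. For a word $\ell$ with $i$ letters $\mathtt a$ and $j$ letters $\mathtt b$, put $z_\ell(x,y)=x^iy^j$. Every word is uniquely a nonincreasing concatenation of Lyndon words [10, Chap. 5]. Taking generating functions gives Witt's identity
$$\prod_{\ell\text{ Lyndon}}\big(1-z_\ell(x,y)\big)=1-x-y\qquad(x,y\ge0,\ x+y<1).$$

Let $\Pi_M$ be the product over the Lyndon words of length at most $M$. On $[0,1]^2$ it is nonnegative and nonincreasing in $x$, $y$ and $M$. So it decreases to $(1-x-y)^+$, and the convergence is uniform by Dini's theorem.

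Put $M=\lfloor\frac1{10}\log_2(1/\eta)\rfloor$. For each Lyndon word $\ell$ of length at most $M$, take a copy of $A'$ for each letter $\mathtt a$ and a copy of $B'$ for each letter $\mathtt b$, and let $U_\ell$ be their intersection. All copies are independent, and there are $N\le M2^{M+1}$ of them. Define
$$U=\bigcup_\ell U_\ell .$$
Call an edge *covered* if it lies inside a single $U_\ell$. Then
$$\Pr[v\in U]=\min\{1,\sigma_v\}-o(1),\qquad\Pr[e\text{ is covered}]=\min\{1,\sigma_e\}-o(1). \tag{5}$$

**Lemma 9.** *The random set $U$ has the following properties.*

(i) $\mathrm E\big||U|-r\big|/n=o(1)$.

(ii) $\mathrm Ew(U)\ge\mathrm{OPT}-o(1)$, *and the uncovered edges inside $U$ have expected weight $o(1)$.*

(iii) $\mathrm E(\beta-\partial(U))^+=o(1)$.

*Proof.* By (3), (5), (T1) and (T2), the means of $|U|/n$ and $d_w(U)$ are within $o(1)$ of $|S|/n$ and $d_w(S)$, respectively.

In one copy of $A'$, the joint law of the memberships of $u$ and $v$ is at total variation distance $2|\Gamma^A_{uv}|$ from the product of its marginals. Hence the covariance of $u\in U$ and $v\in U$ is at most $2N(|\Gamma^A_{uv}|+|\Gamma^B_{uv}|)$ in absolute value. By (4), both $|U|/n$ and $d_w(U)$ have variance $O(N\sqrt\eta)=o(1)$. This proves (i).

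Apply Lemma 5(i) to the partition into $U$ and singletons. It gives $\mathrm E(w(U)-\mathrm{OPT})^+=o(1)$. On the other hand, by (3), (5) and (T2), the covered edges have expected weight at least $w(A)+w(B)-o(1)\ge\mathrm{OPT}-o(1)$. This proves (ii).

Finally, $\partial(U)=d_w(U)-2w(U)$, while $d_w(S)-2\,\mathrm{OPT}\ge\partial(A)+\partial(B)>\beta$ by (1). The estimates above give (iii). □

The next lemma says that, for almost every edge at $Z$, one of its two arcs almost never leaves $A'$ or $B'$.

**Lemma 10.** *For every fixed $\xi>0$, the arcs $(u,v)$ with $u\in Z$, $q(u,v)\ge\xi$ and $q(v,u)\ge\xi$ have total weight $o(1)$.*

*Proof.* By (3), we may ignore the arcs with $\sigma_u>1+\xi/2$. For any other arc in the statement, its edge $e$ has $\sigma_e=\sigma_u-q(u,v)\le1-\xi/2$. Consider three independent events.

- For a suitable $\ell\in\{\mathtt a,\mathtt b\}$, the set $U_\ell$ contains $v$ but not $u$. This has probability at least $\xi/2$.
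- The set $U_{\mathtt{ab}}$ contains $u$ but not $v$. Since $u\in Z$, this has probability at least $\alpha\xi/2$.
- No other word covers $e$. This has probability at least $\Pi_M(a_e,b_e)\ge1-\sigma_e\ge\xi/2$.

So, with probability at least $\alpha\xi^3/8$, the edge $e$ lies inside $U$ and is uncovered. Now apply Lemma 9(ii). □

### 3.4 An Exchange Argument

If (G3) failed, the long words would create many small pieces of $U$ that are only weakly attached to the rest. We could cut these pieces off, use the saved rank to add neighbors of $U$, and beat the optimum.

**Lemma 11.** *For sufficiently small $\eta$, the choice (2) satisfies (G3).*

*Proof.* Take a family as in (G3), and discard its members with more than $2/\alpha$ vertices. At least $\alpha n/2$ members remain. Let $\lambda$ be the weight of the arcs of $D$ leaving them. We show that $\lambda\ge\alpha\beta/4$. All estimates are uniform over the family.

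Put $\theta=\alpha\beta/32$ and fix a prime $L$ with
$$(8L/\zeta)(1-\zeta/2)^L\le\theta,\qquad(1-\alpha/2)^L\le1/4 .$$
For small $\eta$ we have $M\ge L$. Write $U=U_{short}\cup U_{long}$, where the short words are those of length less than $L$. These two random sets are independent.

*Choosing the pieces.* For a member $C$, let $u_C\in C$ maximize $\sigma_u$, and put $\sigma_C=\min\{1,\sigma_{u_C}\}\ge2\alpha$. The set $C$ has a spanning tree of arcs of $D$ directed towards $u_C$. If $A'$ meets $C$, then it contains $u_C$ or some tree arc leaves it. So
$$\Pr[A'\cap C\ne\emptyset]\le1-\alpha+2\zeta/\alpha\le1-\alpha/2,$$
and the same holds for $B'$. Hence $U_{short}$ misses $C$ with probability at least $(\alpha/2)^{2^L}$.

Since $L$ is prime, the sum of $z_\ell(x,y)$ over the Lyndon words of length $L$ is $((x+y)^L-x^L-y^L)/L$. At $(x,y)=(a_{u_C},b_{u_C})$, each of $x,y$ is at most $(1-\alpha/2)(x+y)$. So this sum is at least $\sigma_C^L/(2L)$, and
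$$\Pr[u_C\in U_{long}]\ge1-e^{-\sigma_C^L/(2L)}\ge\sigma_C^L/(4L). \tag{6}$$

Let $p_C$ be the probability that $U_{short}$ misses $C$ and $u_C\in U_{long}$. We have shown that $p_C\ge p_0$ for a constant $p_0>0$ independent of $\eta$. Put $\rho=\theta p_0$. Call $C$ *active* if this event occurs and an independent coin of bias $\rho/p_C\le\theta$ shows heads. Each member is active with probability exactly $\rho$.

*The loss.* Let $\Lambda$ be the weight of the arcs that leave an active member and end in $U$. The arcs of $D$ contribute at most $\rho\lambda$ to $\mathrm E\Lambda$.

Consider an arc $(u,v)\notin D$ leaving a member $C$. By Lemma 10 and (3), apart from arcs of total weight $o(1)$, we have $q(v,u)\le\zeta/4$ and $\sigma_u\le1+\zeta/4$. The latter implies $\sigma_u\le\sigma_C+\zeta/4$. Thus
$$\sigma_v=\sigma_u-q(u,v)+q(v,u)\le\sigma_C-\zeta/2\le(1-\zeta/2)\sigma_C .$$
A union bound, the choice of $L$ and (6) now give
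$$\Pr[v\in U_{long}]\le\sum_{j\ge L}\sigma_v^{\,j}\le\frac2\zeta(1-\zeta/2)^L\sigma_C^L\le\theta\Pr[u_C\in U_{long}].$$
Consequently,
$$\Pr[C\text{ is active},\ v\in U_{long}]\le\frac{\rho}{p_C}\Pr[U_{short}\cap C=\emptyset]\,\Pr[v\in U_{long}]\le\rho\theta .$$

If $C$ is active and $v\in U_{short}$, then some copy used in a short word contains $v$ but not $u$. This has probability at most $L2^Lq(v,u)$. By Lemma 10, the sum of $w_{uv}q(v,u)$ over the arcs under consideration is at most $2\xi+o(1)$ for every fixed $0<\xi\le\zeta$. It is therefore $o(1)$. Since all arcs together weigh 2,
$$\mathrm E\Lambda\le\rho(\lambda+2\theta)+o(1). \tag{7}$$

*The gain.* Let $J$ be the number of active members, and let $\Delta$ be the sum of $d_w(C)$ over them. Let $U_0$ be the part of $U$ outside the active members. Given all previous choices, take a uniformly random set $I\subseteq V$ of $J$ vertices.

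Form a partition $\mathcal R$ from the $J$ nonempty sets $U\cap C$ with $C$ active, the set $U_0\cup(I\setminus U)$ if it is nonempty, and singletons. It has at least $J+(n-|U|-J)$ parts, so its rank is at most $|U|$. By Lemmas 5(i) and 9(i), $\mathrm Ew(\mathcal R)\le\mathrm{OPT}+o(1)$.

The edges between $U_0$ and $V\setminus U$ weigh at least $\partial(U)-\Delta$, and each becomes happy with conditional probability $J/n$. Hence
$$\mathrm Ew(\mathcal R)\ge \mathrm Ew(U)-\mathrm E\Lambda+\mathrm E[J\,\partial(U)/n]-\mathrm E[J\Delta/n].$$
By Lemma 9(iii), $\mathrm E[J\,\partial(U)/n]\ge\beta\,\mathrm E[J]/n-o(1)\ge\alpha\beta\rho/2-o(1)$. Given that one member is active, any other is active with probability at most $\theta$, because of its coin. So $\mathrm E[J\Delta/n]\le2\rho(\theta+1/n)$.

Combining these bounds with (7) and Lemma 9(ii), we obtain
$$\rho\,(\alpha\beta/2-\lambda-4\theta)\le o(1).$$
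Since $\rho$ does not depend on $\eta$, this gives $\lambda\ge3\alpha\beta/8-o(1)\ge\alpha\beta/4$. □

*Proof (of Lemma 4).* If (1) fails, Sect. 3.1 supplies a guide. If (1) holds, Lemmas 8 and 11 supply one with $O_\eta(1)$ guessed bits. In both cases Lemma 6 finds $X$. The advice has $\delta n/2+O(\log n)\le\delta n$ bits for large $n$. □

## 4 Hardness

The converse reduction is simple. It adds a vertex joined to all others, a standard device in hardness proofs for Min k-Cut.

**Theorem 2.** *Densest k-Subgraph on $n$ vertices reduces to one instance of Max $\bar k$-Uncut on $n+1$ vertices with weights at most $W+1$.*

*Proof.* Join a new vertex $z$ to every vertex by an edge of weight $W+1$, and put $\bar k=n-k+1$. In a $\bar k$-partition, the part of $z$ has at most $k$ other vertices. In an optimal one it has exactly $k$, since each new edge outweighs all original edges together. All other parts are then singletons, so these $k$ vertices form a densest $k$-subgraph. □

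Define the *exponent* of a problem on weighted graphs as the infimum of all $c$ for which it can be solved deterministically in time $O(2^{cn})(W+1)^{O(1)}$.

**Corollary 2.** *With nonnegative integer weights and $k$ part of the input, Max k-Uncut, Min k-Cut, Densest k-Subgraph and Max Cut have the same exponent. It is at most $\omega/3$.*

*Proof.* Theorems 1 and 2 handle the first three problems, and Corollary 1 gives the upper bound. The equivalence with Max Cut is standard, and we include it for completeness. A cut function is a quadratic polynomial, so Max Cut reduces to Densest k-Subgraph by Lemma 7.

Conversely, a densest $k$-subgraph is a maximizer of
$$2\sum_{uv\in E}w_{uv}x_ux_v-2(W+1)\Big(\sum_vx_v-k\Big)^2 .$$
Up to a constant, this equals the cut function of the complete graph with weights $2(W+1)-w_{uv}$, plus a linear function $\sum_v e_vx_v$ with integer coefficients. Add vertices $z_0$ and $z_1$. Give $vz_0$ the weight $e_v^+$, give $vz_1$ the weight $(-e_v)^+$, and make $z_0z_1$ heavier than all other edges together. In a maximum cut, the original vertices on the side of $z_1$ form a maximizer. □

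## References

1. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R.: More asymmetry yields faster matrix multiplication. In: Proceedings of SODA (2025)
2. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: fast subset convolution. In: Proceedings of STOC, pp. 67–74 (2007)
3. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Q. **3**, 95–110 (1956)
4. Goldschmidt, O., Hochbaum, D.: A polynomial algorithm for the k-cut problem for fixed k. Math. Oper. Res. **19**(1), 24–37 (1994)
5. Gupta, A., Harris, D.G., Lee, E., Li, J.: Optimal bounds for the k-cut problem. J. ACM **69**(1) (2022)
6. Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: calibration for the (computationally-identifiable) masses. In: Proceedings of ICML (2018)
7. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM **43**(4), 601–640 (1996)
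8. Li, J., Vaughn, T.: Faster minimum k-cut I: simple and sparse weighted graphs. arXiv:2609.27781 (2026)
9. Lokshtanov, D., Saurabh, S., Surianarayanan, V.: Breaking the all subsets barrier for Min k-Cut. In: Proceedings of ICALP. LIPIcs, vol. 261, pp. 90:1–90:19 (2023)
10. Lothaire, M.: Combinatorics on Words. Addison-Wesley, Reading (1983)
11. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
12. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA, pp. 373–387 (2012)
13. Ravi, R., Sinha, A.: Approximating k-cuts using network strength as a Lagrangean relaxation. Eur. J. Oper. Res. **186**(1), 77–90 (2008)
14. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: Proceedings of CCC, pp. 126–136 (2009)
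15. Vaughn, T.: Faster minimum k-cut II: improved randomized and deterministic algorithms for weighted graphs. arXiv:2609.27797 (2026)
16. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci. **348**, 357–365 (2005)
17. Zhang, P., Wu, C., Xu, D., Zhang, X.: Approximation and hardness results for the Max k-Uncut problem. In: COCOA 2016. LNCS, vol. 10043, pp. 49–61. Springer (2016)
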